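# The Cost of a Large Radius in s-Rectangular Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization solves an `s`-rectangular $L_p$ robust Markov Decision Process (MDP) with one nominal backup per iteration, provided the radius is at most about the smallest transition probability. We determine the cost when the radius is $\lambda$ times that probability. With $S$ states, the number of nominal backups needed for one robust update is an explicit step function of $\lambda$, of order $N=\min\{S,\lambda^p\}$. Its first step ends exactly at the radius allowed by Kumar, Levy, Wang and Mannor. Solving an MDP of horizon $H$ accurately needs $\Omega(N)$ backups, and $\tilde O(H+N)$ suffice. For $p>1$, we also find the optimal trade-off between radius and accuracy, and give a conditional lower bound on running time.

## 1 Introduction

A robust MDP evaluates each policy against the worst model in an uncertainty set [8, 11]. For `s`-rectangular sets it can be solved by value iteration [14], but every update contains an optimization over kernels.

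Kumar, Levy, Wang and Mannor [10] removed this optimization for $L_p$ balls. Their update consists of one *nominal backup*, that is, a product $P_0v$ with the nominal kernel, and a regularizer that does not involve $P_0$. Any structure that makes nominal backups fast, such as low rank or convolution, therefore makes their robust update fast too.

Their result assumes that every matrix in the ball is a transition kernel. This forces the radius to be at most twice the smallest transition probability, and hence at most $2/S$. For instance, the radius $0.1$ used with $100$ states in the experiments of [10] is outside this range. For larger radii, the ball must be intersected with the simplex. Could a better regularizer, or a few more backups, handle these sets?

We answer this question in terms of the ratio $\lambda$ between the radius and the smallest transition probability. One backup suffices for an exact update precisely in the range covered by [10], and each further backup extends the range by an amount that we compute exactly. When solving the whole MDP, the extra cost is additive in the horizon. Consequently, the radius in [10] can be multiplied by $H^{1/p}$ while keeping $\tilde O(H)$ backups. For large $S$, it cannot be enlarged further, up to logarithmic factors.

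**Related Work.** The regularization approach of [10] builds on Derman et al. [5]. Clavier et al. [3] imposed nonnegativity on the perturbed kernel and observed that the closed form then fails. They gave a dual formula with a separate multiplier vector for each row. We use their uncertainty sets.

Ho et al. [7] give fast updates at any radius, with cost $\tilde O(S^2A)$ for $L_1$ balls. These algorithms read every entry of $P_0$, so they do not benefit from fast nominal backups. Recent hardness results [2, 12] concern exact threshold comparison. Our lower bounds for solving MDPs hold at inverse-polynomial accuracy. We know of no earlier bounds on how the number of nominal backups grows with the radius.

Several of our tools are standard. The matrix-vector query model is studied in [13], and reducing estimation to a test between two Gaussian scales is familiar from trace estimation [16]. Our sketch combines precision sampling [1], Count-Min [4] and multilevel Monte Carlo [6]. For $p=1$, Lemma 1 follows from the classical greedy solution of the inner problem, as in [9]. Section 4 uses Doeblin's splitting of a kernel.

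## 2 Preliminary

### 2.1 Notations

There are $S\ge2$ states and $A$ actions. We fix $1\le p<\infty$, with Hölder conjugate $q$. The discount factor is $\gamma\in[1/2,1)$, the horizon is $H=1/(1-\gamma)$, and the accuracy is $\epsilon\in(0,1/4)$.

Errors are measured in the maximum norm, written $\|\cdot\|$. The probability simplex in $\mathbb R^n$ is $\Delta_n$, and $\bar v$ is the mean of the entries of $v$. Constants may depend on $p$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log(SAH/\epsilon)$.

### 2.2 Robust Markov Decision Processes

Write $P_{sa}=P_0(\cdot|s,a)$, and let $R_0(s,a)\in[0,1]$. In state $s$, the adversary changes the reward vector by at most $\alpha_s\le1$ in $L_p$ norm. It also changes the matrix $(P_{sa})_a$ by at most $\beta_s$ in entrywise $L_p$ norm, keeping every row in $\Delta_S$.

For a vector $x\ge0$ and a budget $b\ge0$, define the *kernel penalty*
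$$\Gamma(x,b,v)=\max\Big\{\langle d,v\rangle:\ \sum_i d_i=0,\ \|d\|_p\le b,\ d\le x\Big\}.$$
Here $d$ is the mass removed from the row $x$. Dividing the budget among the actions gives the optimal robust Bellman operator
$$(\mathcal Tv)(s)=\max_{\pi\in\Delta_A}\Big[\sum_a\pi_a\big(R_0(s,a)+\gamma\langle P_{sa},v\rangle\big)-\alpha_s\|\pi\|_q-\gamma\Gamma_s(\pi,v)\Big],\tag{1}$$
where
$$\Gamma_s(\pi,v)=\max_{b\ge0,\ \|b\|_p\le\beta_s}\sum_a\pi_a\Gamma(P_{sa},b_a,v).$$
The operator $\mathcal T$ is a monotone $\gamma$-contraction, and its fixed point $v^*$ is the optimal robust value [14]. When the constraint $d\le x$ is redundant, [10] shows that
$$\Gamma_s(\pi,v)=\beta_s\|\pi\|_q\min_\omega\|v-\omega\mathbf 1\|_q.$$

### 2.3 Radius ratio and nominal backups

For $\lambda\ge1$, let $\mathcal M(\lambda)$ be the class of instances with
$$P_0(s'|s,a)\ge\mu_s:=\beta_s/\lambda\qquad\text{for all }s,a,s'.$$
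Put
$$N=\min\{S,\lambda^p\},\qquad \lambda_j=\Big(j+\frac{j^p}{(S-j)^{p-1}}\Big)^{1/p}\quad(0\le j<S).$$
The sequence $\lambda_j$ is strictly increasing. By Jensen's inequality, a zero-sum vector $d$ with $j$ entries at least $\mu\ge0$ satisfies
$$\|d\|_p\ge\mu\lambda_j.\tag{2}$$
The inequality is strict if one of these entries exceeds $\mu$. Equality holds when they all equal $\mu$ and the remaining entries are equal to each other. Taking $j=1$ shows that the small-radius assumption of [10] is exactly membership in $\mathcal M(\lambda_1)$.

An algorithm is given $\lambda$ and all the data except $P_0$. A *nominal backup* chooses any $w\in\mathbb R^S$ and returns $\langle P_{sa},w\rangle$ for all $s,a$. In particular, one backup can read a column of $P_0$.

Algorithms may be adaptive and randomized, and must succeed with probability at least $2/3$ on every instance. Except in Section 5, we count backups in the worst case and allow arbitrary measurable computation between them. All our lower bounds use a single action, so they also hold for `sa`-rectangular sets.

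## 3 Method

### 3.1 Exact robust Bellman operator

Nonnegativity matters only at a few states of highest value, and these states are the same for every row.

**Lemma 1 (Localization).** Let $x\ge\mu\mathbf 1$ and $b\le\mu\lambda_{k+1}$. Let $K$ index $k$ largest entries of $v$. If $\tilde x$ equals $x$ on $K$ and $\mu$ elsewhere, then $\Gamma(x,b,v)=\Gamma(\tilde x,b,v)$.

*Proof.* Take a maximizer $d$ for $x$ of least Euclidean norm, and suppose that $d_i>\mu$ for some $i\notin K$. If $d_j<\mu$ for some $j\in K$, transfer a small amount from $d_i$ to $d_j$. This preserves feasibility, does not decrease the objective, and decreases the Euclidean norm, which is impossible. So $d\ge\mu$ on $K$, and (2) gives $\|d\|_p>\mu\lambda_{k+1}$, a contradiction. Hence $d\le\tilde x\le x$. ∎

Thus $k$ columns and the product $P_0v$ determine the update. No algorithm can save even one of these backups. Let $n^*(\lambda)$ be the least $j$ with $\lambda\le\lambda_j$, or $S-1$ if there is none.

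**Theorem 1 (Exact evaluation).** Computing $\mathcal Tv$ from $v$ on $\mathcal M(\lambda)$ takes exactly $n^*(\lambda)$ nominal backups. The upper bound is deterministic and nonadaptive. The lower bound holds for adaptive randomized algorithms.

*Proof.* See Appendix A. We construct a family of kernels with $n^*$ parameters on which $\mathcal Tv$ is not constant along any segment. ∎

Since $\lambda_j^p\ge j$ always, and $\lambda_j^p\le2j$ for $j\le S/2$, we have $N/2\le n^*\le N+1$. Also, for $S\ge3$, we have $n^*=1$ if and only if $\lambda\le\lambda_1$. So no regularizer independent of $P_0$ extends the formula of [10] to any larger class $\mathcal M(\lambda)$.

**Table 1: Nominal backups per exact update, capped at $S-1$**

| $p$ | $n^*(\lambda)$ |
|---|---|
| $1$ | $\lceil\lambda/2\rceil$ |
| $2$ | $\lceil\lambda^2S/(S+\lambda^2)\rceil$ |
| general | $\min\{j:\lambda\le\lambda_j\}$ |

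### 3.2 Approximate robust Bellman operator

Allowing an error helps randomized algorithms gradually. The deterministic cost instead jumps from $1$ to $\Theta(N)$ near accuracy $N/S$.

**Theorem 2 (Approximate evaluation).** Let $p>1$. Consider computing $\mathcal Tv$ within $\epsilon$ on $\mathcal M(\lambda)$, for $v\in[0,1]^S$.

1. The randomized complexity is
$$\tilde\Theta\Big(1+\min\Big\{N,\ \frac{N^2}{S^2\epsilon^2}\Big\}\Big).$$
2. The deterministic complexity is $1$ for $\epsilon\ge N/S$, and $\Theta(N)$ for $\epsilon\le cN/S$, where $c>0$ depends only on $p$.

Both lower bounds also hold for computing $v^*$ within $\epsilon$.

*Proof.* See Appendices B and C. For the lower bounds, the penalty is made to reveal the $p$-th moment of a row. For the randomized upper bound, we cap each row so that its unknown part has mass $O(N/S)$, and then sketch the dual objective. ∎

For fixed $\gamma$, approximate value iteration needs only $O(\log(1/\epsilon))$ updates. Part 1 therefore also gives the complexity of solving the MDP, at every ratio and accuracy. In particular, once $\lambda^p\ge S$, the answer is $\tilde\Theta(\min\{S,\epsilon^{-2}\})$, while deterministic algorithms need $\Omega(S)$ backups at a constant accuracy.

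## 4 Optimal Values

Value iteration with Theorem 1 uses $\tilde O(HN)$ backups. Although each of its updates is optimal, the total is not.

**Theorem 3 (Additive cost of the radius).** On $\mathcal M(\lambda)$, a deterministic algorithm computes $v^*$ within $\epsilon$ using
$$O\big((H+N)\log^2(H/\epsilon)\big)$$
nominal backups. If $\epsilon\le S^{-3}$, every randomized algorithm needs $\Omega(N)$ backups.

*Proof.* See Appendices B and D. Each row contains a uniform component of mass $S\mu_s$. Unless $N=\Omega(S)$, this component outweighs the adversary's perturbation. We replace its expected value by a scalar, which we find by bisection. For each value of the scalar, the penalty can be held fixed for $\lceil H\rceil$ iterations at a time. ∎

At accuracy $S^{-3}$, the $\tilde O(H)$ backups of [10] are therefore attainable if and only if $\min\{S,\lambda^p\}=\tilde O(H)$.

## 5 Time complexity

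The factor $N$ persists when the algorithm can inspect the kernel. Suppose that $A=1$, $\gamma=1/2$, and $P_0$ is given by a factorization of rank $O(\log^2S)$. On $\mathcal M(\lambda_1)$, the algorithm of [10] then reaches accuracy $S^{-2}$ in time $\tilde O(S)$.

**Theorem 4 (Low-rank kernels).** Fix a rational $p>1$, $\nu\in(0,1]$ and $\eta>0$. Assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms. Then no algorithm computes $v^*$ within $S^{-2}$ on all such instances in $\mathcal M(S^{\nu/p})$ in time $O(S^{1+\nu-\eta})$.

*Proof.* See Appendix E. We construct instances in which nonnegativity changes the value exactly when two given sets of vectors contain an orthogonal pair. ∎

Here $N=S^\nu$, so the time required is $(SN)^{1-o(1)}$. At $\nu=1$ it is essentially quadratic, although the input has size $\tilde O(S)$.

## 6 Conclusion and future work

The radius assumption of [10] is exactly the condition for a robust update to cost one nominal backup. For solving the MDP, the assumption can be relaxed by a factor $H^{1/p}$ at polylogarithmic cost.

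Our upper bounds count backups rather than arithmetic operations, and we do not claim that the term $H$ in Theorem 3 is optimal. We have not treated $p=\infty$, the forbidden-transition variant of [10], or lower bounds for returning a policy without its value.

## How to read the appendix

1. Appendix A sets up the query lower bounds and proves Theorem 1.
2. Appendix B proves the lower bounds in Theorems 2 and 3.
3. Appendices C and D prove the upper bounds in Theorems 2 and 3, respectively.
4. Appendix E proves Theorem 4.

## A Exact evaluation

### A.1 Adaptive queries

The hard instances in Appendices A and B have $A=1$, $\alpha=0$, and all rows equal to one vector $x$. This vector is an affine function of a parameter $z\in\mathbb R^n$, so a backup is one linear query to $z$. We extend an algorithm arbitrarily to answers that no valid instance produces.

An algorithm making $k\le n$ queries may be assumed to use orthonormal query vectors. Fix its random choices, and let $z\sim\mathcal N(0,\sigma^2I)$. Rotation invariance and induction give the following standard fact.

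**(G)** The answers are independent $\mathcal N(0,\sigma^2)$ variables. Given the answers, the component of $z$ orthogonal to the queries has law $\mathcal N(0,\sigma^2I_{n-k})$.

At least one backup is always necessary. To see this, take $\beta=0$ and $v=R_0=e_1$, and compare $x=e_1$ with $x=e_2$. Both $\mathcal Tv$ and $v^*$ change by at least $1/2$.

### A.2 Proof of Theorem 1

**Upper bound.** If $n^*=S-1$, read $S-1$ columns, which determine $P_0$. Otherwise, query $v$ and the columns at its $n^*-1$ largest entries. Lemma 1, with $\mu=\mu_s$, determines every term of (1).

**Lower bound.** Put $k=n^*-1$. We may assume $k\ge1$, and we have $k\le S-2$ and $\lambda>\lambda_k$. Let $R_0=0$ and $\mu=1/(2S)$. Let $\mu'\in(\mu,1/S)$ be sufficiently close to $\mu$. The parameter is
$$z=(x_1,\dots,x_{k+1})\in U:=(\mu,\mu')^{k+1},$$
and the other states share the remaining mass equally. Thus $x\ge\mu\mathbf 1$.

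We will choose $v$ and radii at most $\lambda\mu$ so that $z\mapsto\mathcal Tv$ takes each value at most twice on the intersection of $U$ with any line. This suffices. Indeed, draw $z$ from a standard Gaussian. By (G), after $k$ queries its conditional law is a nonatomic law on a line. So the event that $z\in U$ and the output is correct has probability zero, although $U$ has positive probability.

*Case $p=1$.* Here $\lambda>2k$. For $j\le k+1$, give state $j$ a radius $b_j\le\lambda\mu$ with
$$(j-1)\mu'<b_j/2<j\mu.$$
Give the other states radius zero, and let $v_i=\max\{k+2-i,0\}$.

At state $j$, the adversary moves mass $b_j/2$ to a state of value zero. It empties states $1,\dots,j-1$ and takes the rest from state $j$. Therefore
$$F_j:=\frac{(\mathcal Tv)(j)}{\gamma}+\frac{b_jv_j}{2}=\sum_ix_i\min\{v_i,v_j\}.$$
With $F_{k+2}=0$, we get $F_j-F_{j+1}=x_1+\dots+x_j$. So the map is injective.

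*Case $p>1$.* Use a common radius $b$ with
$$\mu'\lambda_k<b<\mu\min\{\lambda,\lambda_{k+1}\}.$$
Put $\xi=b-\mu'\lambda_k$, and let $v=(L,\dots,L,1,0,\dots,0)$ have $k$ entries equal to some $L>2/\xi$. Then $\mathcal Tv=\gamma F(x)\mathbf 1$, where
$$F(x)=\min\{\langle y,v\rangle:y\in\Delta_S,\ \|y-x\|_p\le b\}$$
is convex in $x$.

First, every minimizer vanishes on the first $k$ states. Let $y^0$ be obtained from $x$ by spreading their mass evenly over the other states, so that $\|y^0-x\|_p\le b-\xi$. Suppose a feasible $y$ has mass $m>0$ on the first $k$ states. Moving this mass to state $S$ gives a point within distance $b+2m$ of $x$. Mix that point with $y^0$, giving $y^0$ weight $2m/(2m+\xi)$. The mixture is feasible, and its objective is at most
$$y_{k+1}+2m/\xi<y_{k+1}+Lm=\langle y,v\rangle.$$

Second, every minimizer has $\|y-x\|_p=b$. By (2) and $b<\mu\lambda_{k+1}$, it has $y_{k+1}>0$. Any unused budget would allow moving mass from state $k+1$ to state $S$.

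Now suppose that $F$ takes one value at three collinear points. By convexity, it is constant on a nontrivial segment $[x,x']$. Let $y,y'$ be minimizers at the endpoints. Their midpoint is a minimizer at $(x+x')/2$, so it exhausts the budget. Strict convexity of the $L_p$ ball gives $x-y=x'-y'$. Hence $x_i=x_i'$ for $i\le k$. Also $\langle x-x',v\rangle=\langle y-y',v\rangle=0$, so $x_{k+1}=x'_{k+1}$. Thus $x=x'$, a contradiction. ∎

## B Lower bounds for approximation

### B.1 Estimating a convex average

**Lemma 2.** Let $\psi$ be even and $C^2$ on $[-\frac12,\frac12]$, with $\psi''>0$. Put $\Psi(z)=\frac1n\sum_j\psi(z_j)$. Suppose an algorithm uses $k$ linear queries to estimate $\Psi(z)$ within $\eta$, for every $z\in[-\frac12,\frac12]^n$. Then
$$k+1\ge c\min\{n,(\eta\log 2n)^{-2}\}.$$
If the algorithm is deterministic and $\eta\le c$, then $k>n/2$. Here $c>0$ depends only on $\psi$.

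*Proof.* Assume $\psi(0)=0$ and $k\le n$. Extend $\psi$ to an even $C^2$ function on $\mathbb R$ with $0<a\le\psi''\le a'$. Set
$$L^2=32\ln(200n),\qquad\delta=C(n^{-1/2}+\eta L^2),$$
where $C$ is a large constant. If $\delta>1$, the first claim holds for small enough $c$.

Otherwise, let $z\sim\mathcal N(0,\sigma^2I)$, with $\sigma=1/L$ or $\sigma=(1+\delta)/L$. In both cases, $z$ lies in the cube with probability at least $0.99$. Since $\psi((1+\delta)t)-\psi(t)\ge a\delta t^2$, the two means of $\Psi$ differ by at least $a\delta/L^2$. Since $0\le\psi(t)\le a't^2/2$, both variances are at most $12a'^2/(nL^4)$.

Compare the estimate with the midpoint of the means. For large $C$, Chebyshev's inequality shows that this identifies $\sigma$ with probability at least $2/3-0.02>5/8$. So the two laws of the random choices and answers have total variation distance at least $1/4$. By (G), their Kullback–Leibler divergence is
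$$\tfrac k2\big((1+\delta)^2-1-2\ln(1+\delta)\big)\le k\delta^2.$$
Pinsker's inequality gives $k\ge1/(8\delta^2)$, which proves the first claim.

Now run a deterministic algorithm with $k\le n/2$ on $z=0$. Intersect the cube with the common kernel of its queries. A vertex $z'$ of this polytope has at least $n-k$ coordinates equal to $\pm\frac12$. It produces the same answers as $0$, but $\Psi(z')\ge\psi(\frac12)/2$. ∎

In the rest of this appendix, let $n=\lfloor N/32^p\rfloor\le S/32$. If $n=0$, the trivial bound of one backup suffices. Otherwise $n=\Theta(N)$, and we set
$$x_{2j-1}=\frac{1+z_j}S,\qquad x_{2j}=\frac{1-z_j}S\qquad(j\le n),\quad z\in[-\tfrac12,\tfrac12]^n.$$

### B.2 The case $p>1$

Give each of the next $2n$ states mass $4/S$. Divide the remaining mass equally among the last $S-4n$ states. Every entry of $x$ is then at least $1/(2S)$. Let $v=R_0$ be the indicator of the first $4n$ states. Define
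$$r=\frac{2n}{S-4n}\le1,\qquad G(t)=t^p+r^{p-1}(1+t)^p,\qquad\psi(t)=\frac{(1+t)^p+(1-t)^p}2.$$
Use the common radius $b$ given by $b^p=2nS^{-p}(1+G(3))$. Since $1+G(3)\le8^p$, we have $2Sb\le\lambda$. So the instance lies in $\mathcal M(\lambda)$.

We have $1\le\Psi(z)\le(3/2)^p\le G(3)-G(3/2)$. Hence there is a unique $t\in[3/2,3]$ with
$$G(t)+\Psi(z)=1+G(3).\tag{3}$$
Let $d_i=\min\{x_i,t/S\}$ on the first $4n$ states, and $d_i=-r(1+t)/S$ elsewhere. This vector has zero sum and $\langle d,v\rangle=2n(1+t)/S$. By (3), $\|d\|_p=b$.

By the KKT conditions, $d$ has the least $L_p$ norm among zero-sum vectors below $x$ with this objective value. A feasible vector with a larger objective could be scaled down to contradict this. Therefore
$$\Gamma(x,b,v)=2n(1+t)/S.$$

Put $F=\langle x,v\rangle-\Gamma(x,b,v)$, where $\langle x,v\rangle=10n/S$ is known. Then
$$\mathcal Tv=v+\gamma F\mathbf 1,\qquad v^*=v+\gamma HF\mathbf 1.$$
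An $\epsilon$-approximation of either vector gives $t$ within $O(\epsilon S/n)$. Since $G'$ is bounded on $[3/2,3]$, equation (3) then gives $\Psi(z)$ within $O(\epsilon S/n)$.

Lemma 2 now proves both lower bounds of Theorem 2. For $\epsilon\le S^{-3}$, it also gives the bound $\Omega(N)$ of Theorem 3.

### B.3 The case $p=1$

Give every remaining state mass $1/S$. Choose rewards and radii as follows.

- State $i\le2n$ has reward $R_i=1-i/(8n)$ and radius zero.
- State $2n+j$, for $1\le j\le n$, has reward $1/2$ and radius $4j/S$.
- All other states have reward and radius zero.

The radius ratio is at most $8n\le\lambda$.

Put $\Gamma_j=\sum_{i\le2j}x_iR_i\le1/16$. Let $w$ be the reward vector with $\gamma\Gamma_j$ subtracted at each state $2n+j$. Its largest entries are its first $2n$, in order, and its minimum is zero. With budget $4j/S$, the adversary therefore empties exactly the first $2j$ states, so $\Gamma(x,4j/S,w)=\Gamma_j$. Substitution in (1) gives
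$$v^*=w+\gamma H\langle x,w\rangle\mathbf 1.$$

Comparing states $2n+j$ and $S$ in an $\epsilon$-approximation of $v^*$ gives $\Gamma_j$ within $4\epsilon$. Moreover,
$$S(\Gamma_j-\Gamma_{j-1})=R_{2j-1}+R_{2j}+\frac{z_j}{8n}.$$
For $\epsilon\le S^{-3}$, we thus recover every $z_j$ within $64nS\epsilon\le1/n$. Lemma 2 with $\psi(t)=t^2$ gives the bound $\Omega(n)$ of Theorem 3. ∎

## C Upper bounds for approximation

By Theorem 1, $N+1$ backups always suffice. For the other bounds, we query $P_0v$ and approximate $\Gamma(x,b,v)$ for every row $x=P_{sa}$ and all $b\le\beta_s$. By (1), this approximates $\mathcal Tv$ to the same accuracy. Write $\mu=\mu_s\le1/S$. We may assume $\mu>0$, since otherwise the penalty is zero.

### C.1 One backup

If $\epsilon\ge N/S$, then $N=\lambda^p$, and every feasible $d$ satisfies
$$\sum_i(d_i-\mu)_+\le\mu^{1-p}\|d\|_p^p\le N/S.$$
Truncate $d$ at $\mu$, and shrink its negative entries to restore the zero sum. The norm does not increase, and the objective falls by at most $N/S$. So the known quantity $\Gamma(\mu\mathbf 1,b,v)$ is accurate enough.

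### C.2 Sketching capped sums

**Lemma 3.** Let caps $\tau\in\mathbb R_+^S$ and numbers $M>0$ and $\xi,\delta\in(0,1/2)$ be given. There is a random nonadaptive set of $\xi^{-2}\operatorname{polylog}(S/(\xi\delta))$ linear queries with the following property. Fix $x\ge0$ such that $y=\min\{x,\tau\}$ has $\|y\|_1\le M$. Fix 1-Lipschitz functions $h_i$ with $h_i(0)=0$. Then the answers on $x$ give $\sum_ih_i(y_i)$ within $\xi M$, with probability at least $1-\delta$.

*Proof.* Rescale so that $M=1$, and discard coordinates with $\tau_i=0$. For $t>0$, put
$$f_i(t)=\frac{h_i(\min\{t,\tau_i\})}{\min\{t,\tau_i\}}.$$
Then $|f_i|\le1$, and $|f_i(t')-f_i(t)|\le2\eta$ whenever $t\le t'\le(1+\eta)t$.

Draw independent uniform variables $u_i\in(0,1)$, and set $z_i=\mathbf 1(u_i\le\tau_i)\,x_i/u_i$. Since $z_i\ge1$ exactly when $u_i\le y_i$, the variable
$$Y=\sum_{i:\,z_i\ge1}f_i(x_i)$$
has mean $\sum_ih_i(y_i)$ and second moment at most $2$.

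Fix $\eta\le1/2$. For $0<t\le1$ we have $\Pr(z_i\ge t)\le\min\{1,y_i/t\}$. By integration, $Z=\sum_i\min\{z_i,1\}$ has mean at most $1+\ln S$. Independence gives $\mathbb Ee^Z\le e^{2\mathbb EZ}$. Thus $Z\le L:=2+\ln(S^4/\eta)$, except with probability $\eta/S^2$.

Hash the coordinates independently into $\lceil2L/\eta\rceil$ buckets, and query the sum of $z$ in each bucket. These queries are linear in $x$. Suppose $Z\le L$. Markov's inequality, applied to the terms $\min\{z_j,1\}$, shows that the bucket containing $i$ overestimates $z_i$ by at most $\eta$ with probability at least $1/2$.

Repeat the hashing $\lceil\log_2(S^3/\eta)\rceil$ times, and let $\hat z_i$ be the smallest estimate. Except with total probability $2\eta/S^2$,
$$z_i\le\hat z_i\le z_i+\eta\qquad\text{for all }i.$$
Define $Y_\eta=\sum_{i:\,\hat z_i\ge1}f_i(u_i\hat z_i)$. On this event, $|Y_\eta-Y|\le2\eta C_1+C_2$, where
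$$C_1=\#\{i:z_i\ge1\},\qquad C_2=\#\{i:1-\eta\le z_i<1\}.$$
Each count is a sum of independent indicators, with means at most $1$ and $2\eta$, respectively. Outside the event, $|Y_\eta-Y|\le2S$. Hence $\mathbb E(Y_\eta-Y)^2=O(\eta)$, at a cost of $O(\eta^{-1}\log^2(S/\eta))$ queries.

Finally, put $D_1=Y_{1/2}$ and $D_\ell=Y_{2^{-\ell}}-Y_{2^{1-\ell}}$ for $\ell\ge2$, using the same $u$ in both terms. Then $\mathbb ED_\ell^2=O(2^{-\ell})$. For each $\ell\le J$, average $2^{J-\ell}$ independent copies of $D_\ell$, and add the averages.

The result has squared bias $O(2^{-J})$ and variance $O(J2^{-J})$. It uses $O(J2^J(J+\log S)^2)$ queries. Choose $2^J=\Theta(\xi^{-2}\log(1/\xi))$ with a large enough constant, and take the median of $O(\log(1/\delta))$ repetitions. ∎

### C.3 Choosing the caps

Round $v$ down to multiples of $\epsilon$, which changes $\mathcal Tv$ by at most $\epsilon$. Order the states so that $v$ is nonincreasing, and let $k=\lceil N\rceil$.

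If $2(k+1)>S$, use the caps $\tau=\mathbf 1$ with $M=1=O(N/S)$, and put $\tilde x=x$. Otherwise $N=\lambda^p$, and we define
$$g(t)=\operatorname{sign}(t)|t|^{1/(p-1)},\qquad D=g(2),\qquad B=3D^2k/S.$$
For $i\le k$ and $t\ge0$, put
$$w_i=g(v_i-v_{k+1}),\qquad\tau_i(t)=tw_i+D/S.$$
Put $\tau_i(t)=0$ for $i>k$, and let $W(t)=\sum_i\min\{x_i,\tau_i(t)\}$.

**Lemma 4.** Suppose that $W(t)>B$, or that $tw_i\ge1$ whenever $w_i>0$. Let $\tilde x_i=\min\{x_i,\tau_i(t)\}$ for $i\le k$, and $\tilde x_i=\mu$ for $i>k$. Then $\Gamma(x,b,v)=\Gamma(\tilde x,b,v)$ for all $b\le\lambda\mu$.

*Proof.* Let $d$ be the maximizer for $x$ of least $L_p$ norm. It minimizes $\|d\|_p^p/p$ under the linear constraints $\langle d,v\rangle\ge\Gamma(x,b,v)$, $\sum_id_i=0$ and $d\le x$. The KKT conditions give $\zeta\ge0$ and $\omega\in\mathbb R$ with
$$d_i=\min\{x_i,g(\zeta v_i-\omega)\}.$$
We have $|g(\zeta v_{k+1}-\omega)|\le\mu$. Otherwise, either the first $k+1$ or the last $S-k$ entries of $d$ would have magnitude at least $\mu$, contradicting $\|d\|_p^p\le k\mu^p$. In particular, $d_i\le\mu$ for $i>k$.

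Put $t^*=g(\zeta)$. For $i\le k$, the number $\zeta v_i-\omega$ differs from $(t^*w_i)^{p-1}$ by at most $\mu^{p-1}$. It follows that
$$d_i\le D(t^*w_i+\mu),\qquad\min\{x_i,t^*w_i\}\le D(|d_i|+\mu).\tag{4}$$
The second inequality is immediate if $t^*w_i\le D\mu$. Otherwise it follows from $g(\zeta v_i-\omega)\ge t^*w_i/D$.

Hölder's inequality gives $\sum_{i\le k}|d_i|\le k\mu$. By (4), every $t\le Dt^*$ therefore satisfies
$$W(t)\le2D^2k/S+Dk/S\le B.$$
So $W(t)>B$ implies $t>Dt^*$, and then (4) gives $d_i\le\tau_i(t)$ for $i\le k$.

Under the other hypothesis, $\tau_i(t)\ge1\ge d_i$ when $w_i>0$, and (4) covers $w_i=0$. In both cases $d\le\tilde x\le x$. ∎

Consider $t_j=2^j/S$ for $0\le j\le J$, where $J=O(\log(S/\epsilon))$ is chosen so that $t_Jg(\epsilon)\ge1$. We have $W(t_0)\le B$ and $W(t_{j+1})\le2W(t_j)$.

For every $j$, take the sketch of Lemma 3 with caps $\tau(t_j)$, $M=6B$ and $\xi=\min\{1/6,\epsilon/M\}$. These queries are the same for all rows.

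For each row, estimate $W(t_0),W(t_1),\dots$ using $h_i(t)=t$. Stop at the first estimate above $2B$, or at $j=J$. With high probability, the estimate is within $B$ for every $j$ with $W(t_j)\le6B$. Continuing past $j$ then implies $W(t_j)\le3B$, so $W(t_{j+1})\le6B$. Hence Lemmas 3 and 4 both apply at the stopping index.

### C.4 Recovering the penalty

Since $\|\tilde x\|_1\le1$, every feasible $d$ has $d\ge-\mathbf 1$ and $\|d\|_p\le2$. So we may assume $b\le2$. If $b<\epsilon/S$, the penalty is at most $\epsilon$, and we report zero. Otherwise, the minimax theorem gives
$$\Gamma(\tilde x,b,v)=\inf_{\zeta\ge0,\ \omega\in\mathbb R}\Big[\zeta b^p+\sum_i\phi_i(\tilde x_i)\Big],$$
where
$$\phi_i(t)=\max_{-1\le d\le t}\big[(v_i-\omega)d-\zeta|d|^p\big]\ge0.$$

Each $\phi_i$ is nonincreasing in $\omega$ for $\omega\le0$, and nondecreasing for $\omega\ge1$. So we may restrict $\omega$ to $[0,1]$. Since $\Gamma\le1$, we may also restrict $\zeta$ to $[0,2(S/\epsilon)^p]$. The objective is $O(S)$-Lipschitz in $(\zeta,\omega)$. Thus a grid of $(S/\epsilon)^{O(1)}$ points, independent of $b$, attains the infimum within $\epsilon$.

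At each grid point, $h_i=\phi_i-\phi_i(0)$ is 1-Lipschitz on $[0,\infty)$. Lemma 3 estimates the sum over the capped coordinates within $\epsilon$. The remaining coordinates equal $\mu$ and are known.

Take $\delta=(SA/\epsilon)^{-C}$ with $C$ large, and apply a union bound over rows, caps and grid points. We obtain all penalties within $O(\epsilon)$ using $\tilde O(1+M^2/\epsilon^2)$ backups. Since $M=O(N/S)$, rescaling $\epsilon$ completes the proof of Theorem 2. ∎

## D Robust value iteration with a frozen penalty

If $(2\lambda)^p>S$, read all $S=O(N)$ columns. Assume from now on that $\lambda S^{-1/p}\le1/2$, and put $\theta_s=S\mu_s\le1$. Hölder's inequality gives
$$|\Gamma_s(\pi,u)-\Gamma_s(\pi,u')|\le\beta_sS^{1/q}\|u-u'\|\le\tfrac12\theta_s\|u-u'\|.$$

For $c\in\mathbb R$, define $\mathcal G_c(v,u)$ by making two replacements in (1):
$$\langle P_{sa},v\rangle\ \to\ \langle P_{sa}-\mu_s\mathbf 1,v\rangle+\theta_sc,\qquad\Gamma_s(\pi,v)\ \to\ \Gamma_s(\pi,u).$$
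The vector $P_{sa}-\mu_s\mathbf 1$ is nonnegative and has mass $1-\theta_s$. Therefore
$$\|\mathcal G_c(v,u)-\mathcal G_{c'}(v',u')\|\le\gamma\max\Big\{\|v-v'\|,\ \tfrac12\|u-u'\|+|c-c'|\Big\}.\tag{5}$$
So $v\mapsto\mathcal G_c(v,v)$ has a unique fixed point $v_c$, and $\|v_c-v_{c'}\|\le2|c-c'|$.

For $c^*=\overline{v^*}\in[-H,H]$, we have $v_{c^*}=v^*$. In particular, $\|v_c\|\le5H$ whenever $|c|\le H$.

**Computing $v_c$.** Given an estimate $u$, read the columns at its $\lceil N\rceil-1$ largest entries. By Lemma 1, these determine $\Gamma_s(\cdot,u)$ for every $s$. Starting from $v=u$, apply $v\leftarrow\mathcal G_c(v,u)$ a total of $\lceil H\rceil$ times, at one backup each.

By (5), the distances $e_t$ to $v_c$ satisfy $e_{t+1}\le\gamma\max\{e_t,e_0/2\}$. Since $\gamma^H<1/2$, this round halves the error, using $O(H+N)$ backups. Starting from zero, we thus obtain $\hat v$ within $\xi=\epsilon/(3H)$ of $v_c$ using $O((H+N)\log(H/\epsilon))$ backups.

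**Finding $c^*$.** Put $f(c)=\overline{v_c}-c$. By the definition of $\mathcal G_c$,
$$(\mathcal Tv_c)(s)=v_c(s)+\gamma\theta_sf(c).$$
Contraction gives $\|v_c-v^*\|\le H|f(c)|$. If $f(c)\ge0$, monotonicity gives $v_c\le v^*$, and so $c\le\overline{v_c}\le c^*$. Likewise, $f(c)\le0$ implies $c\ge c^*$.

Bisect $[-H,H]$, computing $\hat v$ at each midpoint $c$. If $|\overline{\hat v}-c|\le\xi$, return $\hat v$, whose error is at most $\xi+2H\xi\le\epsilon$. Otherwise $\overline{\hat v}-c$ has the sign of $f(c)$, which identifies a half containing $c^*$.

After $O(\log(H/\epsilon))$ steps, $|c-c^*|\le\epsilon/3$, and then $\|\hat v-v^*\|\le\xi+2\epsilon/3\le\epsilon$. This proves the upper bound of Theorem 3. ∎

## E Time complexity

We use the following consequence of SETH [15]. Given two sets of $S$ vectors in $\{0,1\}^r$, with $r=\lceil\log^2S\rceil$, no algorithm decides in time $O(S^{2-\delta})$ whether some vector of the first set is orthogonal to some vector of the second, for any fixed $\delta>0$.

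Let $a_1,\dots,a_S$ be the first set. Split the second into groups of $n=\lfloor S^\nu/2^{p+1}\rfloor$ vectors, repeating vectors to fill the last group. For a group $b_1,\dots,b_n$, define
$$P_0(j|s)=\frac{r+\langle a_s,b_j\rangle}{2rS},\qquad P_0(n+j|s)=\frac2S-P_0(j|s)\qquad(j\le n).$$
Set all other entries to $1/S$. This kernel has an explicit factorization of rank at most $r+1$, and its entries are at least $1/(2S)$.

Put $\tau=(r+1)/(2rS)$. Use $\alpha=0$ and the common radius $\beta=\tau(2n)^{1/p}$. The radius ratio is at most $2(2n)^{1/p}\le S^{\nu/p}$.

Let $w$ equal $1$ on the first $n$ states, $-1$ on the next $n$, and $0$ elsewhere. Write $\Gamma_s=\Gamma(P_0(\cdot|s),\beta,w)$. Hölder's inequality gives $\Gamma_s\le2n\tau$. If $a_s$ is orthogonal to no $b_j$, then $d=\tau w$ is feasible, and equality holds.

Suppose instead that $\langle a_s,b_j\rangle=0$. Then every feasible $d$ has $d_j\le\tau r/(r+1)$. The function
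$$E(t)=|t|^p-\tau^p-p\tau^{p-1}(t-\tau)$$
is nonnegative, and $E(d_j)=\Omega(\tau^p/r^2)$ because $p>1$. The budget constraint gives
$$E(d_j)\le\sum_{i\le2n}E(w_id_i)\le p\tau^{p-1}\big(2n\tau-\langle d,w\rangle\big).$$
Hence $2n\tau-\Gamma_s=\Omega(1/(Sr^2))$.

Finally, choose
$$v=\mathbf 1+\tfrac14w,\qquad R_0=\tfrac12\mathbf 1+\tfrac14w-\tfrac18(P_0w-2n\tau\mathbf 1)\in[0,1]^S.$$
With $\gamma=1/2$, equation (1) gives $(\mathcal Tv)(s)-v(s)=(2n\tau-\Gamma_s)/8$. If there is no orthogonal pair, then $v^*=v$. Otherwise,
$$\|v^*-v\|\ge\tfrac12\|\mathcal Tv-v\|=\Omega\big(1/(Sr^2)\big).$$
For large $S$, accuracy $S^{-2}$ distinguishes the two cases. Rounding $\beta$ down by at most $S^{-4}$ changes $v^*$ by $O(S^{-3})$, so all input numbers can have $O(\log S)$ bits.

There are $O(S^{1-\nu})$ groups, and each instance is built in time $\tilde O(S)$. An algorithm with running time $O(S^{1+\nu-\eta})$, repeated $O(\log S)$ times per group, would decide the orthogonality problem in time $\tilde O(S^{2-\min\{\eta,\nu\}})$. This contradicts SETH. ∎
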